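\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{mathptmx}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\comp}{\textup{\textsc{cr}}}
\newcommand{\emd}{\textup{\textsc{emd}}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Learning-to-Rent Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anand, Ge, and Panigrahi showed that a $(1+\epsilon)$-optimal rent-or-buy policy can be learned from $(L\sqrt{d}/\epsilon)^{O(d)}$ samples when the distribution of the season length is an $L$-Lipschitz function of $d$ features. We give a short, self-contained proof of this theorem. It uses one pointwise inequality for the competitive ratio and one application of Hoeffding's inequality, and it never estimates a conditional distribution. The proof also simplifies the algorithm, and improves the dependence of the sample size on $\epsilon$ from $\epsilon^{-12d}$ to $\epsilon^{-3d-4}\log(1/\epsilon)$.
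\end{abstract}

\section{Introduction}
\label{sec:introduction}

An online algorithm must act before it knows its input, but it can often consult data about past inputs. Anand, Ge, and Panigrahi~\cite{AGP} proposed using such data to learn the algorithm's decisions directly, with the competitive ratio as the loss function. Their general theorem for the {\em rent-or-buy} problem~\cite[Theorem~1]{AGP} says that this succeeds under a Lipschitz assumption alone. Its proof divides the feature space into cells, solves a learning problem in each well-sampled cell, and shows that the remaining cells are rarely visited. In this paper we ask: {\em can the theorem be proved without tracking what is learned in any individual cell?} It can, and most of the argument then becomes unnecessary.

\smallskip\noindent{\bf The ski rental problem.}
Skis cost $1$ per unit of time to rent and $1$ to buy. The season has an unknown length $y$, so the best cost in hindsight is $\min\{1,y\}$. The skier picks a {\em wait time} $t$, rents until then, and buys if the season is still running. The competitive ratio is the skier's cost divided by $\min\{1,y\}$.

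\smallskip\noindent{\bf The learning framework.}
Before choosing $t$, the skier sees a feature vector $x\in[0,1]^d$. A {\em learning-to-rent} algorithm receives independent samples of the pair $(x,y)$ and outputs a wait time for every $x$. Its expected competitive ratio is compared with that of the best policy that knows the distribution. The only assumption is that the conditional distribution of $y$ is an $L$-Lipschitz function of $x$ in earth mover distance.

\smallskip\noindent{\bf Our Contributions.}
We reprove the theorem of~\cite{AGP} (Theorem~\ref{thm:main} below) with two simplifications.

First, the original proof treats separately the effects of delaying the purchase, of restricting the wait time to a bounded range, and of perturbing the distribution of $y$ (Lemmas~3, 4, and~6 and Corollary~7 in the arXiv version). We replace all of these by one inequality between real numbers (Lemma~\ref{lem:pointwise}). Its error term is linear in the difference of two season lengths, so the earth mover distance enters simply by taking an expectation.

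Second, we use the Lipschitz assumption only to show that a certain finite class {\em contains} a good policy (Lemma~\ref{lem:approx}), a statement that involves no samples. A union bound over this class then finishes the proof. This removes the auxiliary theorem for a single feature vector, the conditioning on where samples land, the estimation of cell probabilities, the division into good and bad cells, and the fallback strategy. A rarely visited cell may well receive a poor wait time, but we only ever need to control the total over all cells.

The shorter proof also gives a better bound. For fixed $L$ and $d$, it uses $O(\epsilon^{-3d-4}\log(1/\epsilon))$ samples, where the algorithm of~\cite{AGP} uses $\Theta(\epsilon^{-12d})$. An exponential dependence on $d$ cannot be avoided~\cite[Theorem~8]{AGP}. We do not revisit the results of that paper on classifiers, margins, and noise, which rest on further assumptions.

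\smallskip\noindent{\bf Related Work.}
The closest work is~\cite{AGP}, which contains the only previous proof of the theorem that we know of. The grids of features and of wait times, and the ideas of delaying and capping the wait time, all come from there. Up to the choice of parameters, our algorithm is their Algorithm~2 with the sample-count test and the fallback deleted.

Delaying the purchase to absorb an error in earth mover distance is also used by Besbes, Ma, and Mouchtaki~\cite{BMM} and by Cui and Dinitz~\cite{CD}. The latter argue directly with a transport plan, as we do. These results concern the expected cost and have no features, whereas the ratio studied here has a denominator that can be arbitrarily small. Ski rental with predictions goes back to~\cite{PSK}, and learning it from samples without features is studied in~\cite{DKTVZ}. Learning from features under other structural assumptions is studied for online search in~\cite{AGKP} and for stochastic optimization in~\cite{HK}.

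The statistical step of our proof is the textbook analysis of empirical risk minimization over a finite class~\cite[Chapter~4]{SSBD}. Treating a family of algorithms as a hypothesis class follows Gupta and Roughgarden~\cite{GR}.

\section{Preliminaries}
\label{sec:prelim}

We use the model of~\cite{AGP}. The competitive ratio of a wait time $t\in[0,\infty]$ on a season of length $y>0$ is\footnote{One may also allow $y=0$, with $g(0,0)=\infty$. Nothing below changes.}
\[
g(t,y)=
\begin{cases}
\max\{1,y\} & \text{if } y<t,\\[2pt]
\dfrac{1+t}{\min\{1,y\}} & \text{if } y\ge t.
\end{cases}
\]
The second branch lies between $1+t$ and $\max\{1+t,\,1+1/t\}$. Hence
\begin{align}
g(t,y)&\ge \max\{1,\min\{t,y\}\} &&\text{for all } t, \label{eq:lower}\\
g(t,y)&\le k+1 &&\text{if } 1/k\le t\le k. \label{eq:upper}
\end{align}
A {\em policy} is a measurable function $\theta:[0,1]^d\to[0,\infty]$. Its expected competitive ratio under the unknown distribution $\mathbb{K}$ of $(x,y)$ is
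\[
\comp(\theta)=\ex_{(x,y)\sim\mathbb{K}}[g(\theta(x),y)]\ \ge\ 1.
\]

\begin{definition}
An algorithm is $(\epsilon,\delta)$-accurate if, with probability at least $1-\delta$ over its samples, its output $\theta_A$ satisfies $\comp(\theta_A)\le(1+\epsilon)\,\comp(\theta^*)$ for every policy $\theta^*$.
\end{definition}

\begin{definition}
The earth mover distance $\emd(P,Q)$ between two distributions on the real line is the minimum of $\ex|y-z|$ over all couplings of $y\sim P$ and $z\sim Q$. Let $\mathbb{K}_x$ be the conditional distribution of $y$ given $x$. We call $\mathbb{K}$ $L$-Lipschitz if $\emd(\mathbb{K}_x,\mathbb{K}_{x'})\le L\norm{x-x'}_2$ for all $x,x'\in[0,1]^d$.
\end{definition}

The only outside result we use is Hoeffding's inequality~\cite{Hoeffding}: the average of $n$ i.i.d.\ random variables with values in an interval of length $b$ differs from its expectation by more than $u$ with probability at most $2e^{-2nu^2/b^2}$.

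\section{A Simple Learning-to-Rent Algorithm}
\label{sec:lipschitz}

We state the theorem with an explicit sample size. Given $L>0$ and $\epsilon,\delta\in(0,1)$, let
\[
k=\left\lceil 6/\epsilon\right\rceil+2,\qquad
m=\left\lceil k^3L\sqrt d\,\right\rceil,\qquad
n=\left\lceil k^4\left(m^d\ln k+\ln(2/\delta)\right)\right\rceil .
\]

\begin{theorem}
\label{thm:main}
For every $L$-Lipschitz distribution with $x\in[0,1]^d$, Algorithm~\ref{alg:erm} is $(\epsilon,\delta)$-accurate with $n$ samples. In particular, for $\epsilon\le 1/2$ and $L\sqrt d\ge1$,\footnote{Some such normalization is implicit in~\cite{AGP}, since $(L\sqrt d/\epsilon)^{O(d)}$ tends to $0$ with $L$. The explicit bound needs none; see the remark after the proof.} it is $(\epsilon,\epsilon^d)$-accurate with $\bigl(L\sqrt d/\epsilon\bigr)^{O(d)}$ samples.
\end{theorem}

\begin{algorithm}[ht]
\caption{Learning-to-rent by empirical risk minimization}
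\label{alg:erm}
Partition $[0,1]^d$ into $m^d$ cubes of side $1/m$, called {\em cells}. Let $T=\{j/k: j=1,\dots,k^2\}$.\\
Draw samples $(x_1,y_1),\dots,(x_n,y_n)$.\\
{\bf for} each cell $C$:\\
\hspace*{10pt}Set $\theta_A$ on $C$ to the smallest $t\in T$ that minimizes $\sum_{i:\,x_i\in C}g(t,y_i)$. (An empty sum is $0$.)
\end{algorithm}

Let $\cH$ be the class of policies that take values in $T$ and are constant on each cell, so that $|\cH|=k^{2m^d}$. The choices in different cells do not interact, so $\theta_A$ minimizes the empirical ratio $\widehat{\comp}(h)=\frac1n\sum_i g(h(x_i),y_i)$ over $h\in\cH$.

We first show that any wait time can be imitated by one in $T$, even on a slightly different season.

\begin{lemma}
\label{lem:pointwise}
Let $s\in[0,\infty]$, and let $t$ be the largest element of $T$ with $t\le s+2/k$. Then, for all season lengths $y$ and $z$,
\[
g(s,z)\ \ge\ \Bigl(1-\frac2k-k|y-z|\Bigr)\,g(t,y).
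\]
\end{lemma}

\begin{proof}
We may assume $|y-z|<1/k$, since otherwise the right side is negative.

\smallskip\noindent
{\bf Case I:} $y<t$. Both $s$ and $z$ exceed $y-2/k$, so by~\eqref{eq:lower},
\[
g(s,z)\ge\max\{1,\,y-2/k\}\ge(1-2/k)\max\{1,y\}=(1-2/k)\,g(t,y).
\]

\noindent
{\bf Case II:} $y\ge t$ and $z\ge s$. Since $y\ge 1/k$, we have $\min\{1,z\}\le\min\{1,y\}+|y-z|\le(1+k|y-z|)\min\{1,y\}$. Therefore,
\[
\frac{g(s,z)}{g(t,y)}=\frac{1+s}{1+t}\cdot\frac{\min\{1,y\}}{\min\{1,z\}}
\ge\frac{1-2/k}{1+k|y-z|}\ge1-\frac2k-k|y-z|.
\]

\noindent
{\bf Case III:} $y\ge t$ and $z<s$. Here $t<z+1/k<s+1/k$, so the maximality of $t$ forces $t=k$. By~\eqref{eq:lower} and~\eqref{eq:upper},
\[
g(s,z)\ge z>k-1/k=(1-1/k)(k+1)\ge(1-1/k)\,g(t,y).\qedhere
\]
\end{proof}

Taking expectations, we find a good policy in $\cH$.

\begin{lemma}
\label{lem:approx}
If $\mathbb{K}$ is $L$-Lipschitz, then for every policy $\theta^*$ there is an $h\in\cH$ with
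\[
(1-2/k)\,\comp(h)\le\comp(\theta^*)+2/k.
\]
\end{lemma}

\begin{proof}
Let $r(x)=\ex_{y\sim\mathbb{K}_x}[g(\theta^*(x),y)]$. In each cell $C$ of positive probability, pick a point $a$ with $r(a)\le\ex[r(x)\mid x\in C]$. Apply Lemma~\ref{lem:pointwise} to $s=\theta^*(a)$, and set $h=t$ on $C$. On the other cells, $h$ is arbitrary.

Any $x\in C$ has $L\norm{x-a}_2\le L\sqrt d/m\le k^{-3}$, so we can couple $y\sim\mathbb{K}_x$ and $z\sim\mathbb{K}_a$ with $\ex|y-z|\le k^{-3}$. By Lemma~\ref{lem:pointwise} and~\eqref{eq:upper},
\[
(1-2/k)\,\ex_{y\sim\mathbb{K}_x}[g(t,y)]\ \le\ \ex_{z\sim\mathbb{K}_a}[g(s,z)]+k(k+1)\,\ex|y-z|\ \le\ r(a)+2/k.
\]
Now average over $x\in C$ and over the cells. By the choice of the points $a$, the average of $r(a)$ is at most $\ex[r(x)]=\comp(\theta^*)$.
\end{proof}

It remains to compare the output of the algorithm with this policy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
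For a fixed $h\in\cH$, the variables $g(h(x_i),y_i)$ are i.i.d.\ and lie in $[1,k+1]$. By Hoeffding's inequality and a union bound, $|\widehat{\comp}(h)-\comp(h)|\le1/k$ holds for all $h\in\cH$, except with probability at most $2k^{2m^d}e^{-2n/k^4}\le\delta$. Suppose it holds. Given a policy $\theta^*$, take $h$ from Lemma~\ref{lem:approx}. Since $\widehat{\comp}(\theta_A)\le\widehat{\comp}(h)$ and $\comp(\theta^*)\ge1$,
\[
\comp(\theta_A)\ \le\ \comp(h)+\frac2k\ \le\ \frac{\comp(\theta^*)+4/k}{1-2/k}\ \le\ \Bigl(1+\frac{6}{k-2}\Bigr)\comp(\theta^*)\ \le\ (1+\epsilon)\,\comp(\theta^*).
\]
For the last claim, let $\delta=\epsilon^d$ and $R=L\sqrt d/\epsilon\ge1/\epsilon\ge2$. Then $k$ and $m$ are $R^{O(1)}$ and $\ln(2/\delta)\le1+d\ln R$, so $n=R^{O(d)}$.
\end{proof}

\noindent{\bf Remark.}
The algorithm of~\cite{AGP} assumes $\epsilon\le0.01$, cuts each axis into $M=64L\sqrt d/\epsilon^3$ intervals, and draws $(16M/\epsilon^3)^{2d}$ samples. Our sample size with $\delta=\epsilon^d$ is smaller throughout the range $M\ge1$ in which that partition makes sense. Indeed, $k\le6.03/\epsilon$ gives $m\le5M$ and $k^4\ln k\le\epsilon^{-6}$. Also $\ln(2/\delta)\le d\ln k$, so $n\le\epsilon^{-6}\bigl((5M)^d+d\bigr)+1$.

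\section{Robustness Bounds}
\label{sec:robustness}

Following~\cite{PSK,AGP}, call an algorithm {\em $\gamma$-robust} if its output always satisfies $g(\theta_A(x),y)\le\gamma$ for all $x$ and $y$. A separate theorem of~\cite{AGP} gives $\gamma=1+1/\epsilon$ for their algorithm. The simplified algorithm keeps this guarantee up to a constant factor.

\begin{theorem}
Algorithm~\ref{alg:erm} is $(4+6/\epsilon)$-robust.
\end{theorem}

\begin{proof}
Its wait times lie in $[1/k,k]$ whatever the samples are, so~\eqref{eq:upper} applies, and $k+1\le4+6/\epsilon$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We derived the learning-to-rent theorem from a pointwise inequality and a union bound over a finite class of policies. The ski rental problem entered only through Lemma~\ref{lem:pointwise} and the bounds on $g$. The feature space entered only through a partition into sets of small diameter. It would be interesting to find an analogue of Lemma~\ref{lem:pointwise} for problems with several purchase decisions, such as ski rental with multiple options, where the same argument could then be applied.

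\begin{thebibliography}{10}

\bibitem{AGP}
K.~Anand, R.~Ge, and D.~Panigrahi.
Customizing ML predictions for online algorithms.
In {\em ICML}, 2020. Statement numbers refer to arXiv:2205.08715.

\bibitem{BMM}
O.~Besbes, W.~Ma, and O.~Mouchtaki.
Beyond IID: data-driven decision-making in heterogeneous environments.
arXiv:2206.09642, 2022.

\bibitem{CD}
Q.~Cui and M.~Dinitz.
Ski rental with distributional predictions of unknown quality.
In {\em ICML}, 2026. arXiv:2602.21104.

\bibitem{PSK}
M.~Purohit, Z.~Svitkina, and R.~Kumar.
Improving online algorithms via ML predictions.
In {\em NeurIPS}, 2018.

\bibitem{DKTVZ}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, A.~Vakilian, and N.~Zarifis.
Learning online algorithms with distributional advice.
In {\em ICML}, PMLR 139, pages 2687--2696, 2021.

\bibitem{AGKP}
K.~Anand, R.~Ge, A.~Kumar, and D.~Panigrahi.
A regression approach to learning-augmented online algorithms.
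In {\em NeurIPS}, 2021. arXiv:2205.08717.

\bibitem{HK}
A.~Heuser and T.~Kesselheim.
Contextual learning for stochastic optimization.
arXiv:2505.16829, 2025.

\bibitem{SSBD}
S.~Shalev-Shwartz and S.~Ben-David.
{\em Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem{GR}
R.~Gupta and T.~Roughgarden.
A PAC approach to application-specific algorithm selection.
{\em SIAM Journal on Computing}, 46(3):992--1017, 2017.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\end{document}
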